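# Minimax Learning of DAG Structures in Heavy-tailed Data with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study exact recovery of the directed acyclic graph (DAG) of a linear structural causal model with positive coefficients and heavy-tailed errors. Zhou, Kang, Zhong and Wang obtain consistency when all $p$ variables are observed, the errors share one tail index, and the sample size outgrows $p^2$. We allow any number of hidden variables, and tails that range between two indices $\alpha\le\theta$. A confounder may thus be much heavier-tailed than the errors of the observed nodes. Under uniform bounds on the margins and the local weights, a polynomial-time algorithm recovers the exact DAG of the observed nodes with probability $1-\delta$ from a sample of order

$$\beta^{-(2\theta-\alpha)}\{\log(e/\beta)\}^{2(\theta-\alpha)}\log(p/\delta),$$

where $\beta$ is the smallest edge weight. A matching lower bound shows that this order is minimax, including both logarithmic factors.

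*Key words and phrases:* Causal discovery, convolution logarithm, heavy tails, hidden confounding, minimax rate, topological layers.

## 1 Introduction

Extreme observations carry information about causal direction. Gnecco et al. (2021) used this fact to estimate a causal order in a linear structural causal model (SCM) through the causal tail coefficient. Their method tolerates hidden variables when all errors have a common tail index. Zhou et al. (2027) went from the order to the edges with TopHeat, which finds topological layers and then tests conditional independence. Their Theorem 4 gives exact recovery for positive coefficients. It requires that no variable be hidden, that the tail index be common, that second-order tail conditions hold, and that $n$ grow at least like $p^{4/(2-\gamma)}$ for some $\gamma\in(0,1)$.

Recent work has sharpened parts of this picture. Bücher and Krali (2026) construct confidence graphs for ancestral relations. Li and Castro-Camilo (2026) obtain a recovery guarantee in which $p$ grows as a small power of $n$. Closest to our approach, Routh (2026) estimates total effects by the smallest ratio among extreme observations, building on the max-linear estimator of Gissibl et al. (2021). For linear models with i.i.d. nonnegative Pareto-type errors of index $\theta$, that estimator has rate $n^{-1/\theta}$.

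Heavier-tailed confounders remain an obstacle. Leimenstoll and Schienle (2026) show that such a confounder makes the causal tail coefficient equal to one in both directions, whether or not an edge is present. Their remedy needs an observed proxy. Methods for non-Gaussian models use higher moments (Schkoda et al., 2024), and some also exclude confounded parent–child pairs (Wang and Drton, 2023).

This paper makes three contributions.

1. We recover the exact edge set, and estimate its weights, with any number of hidden confounders and mediators. No proxy, common tail index or second-order condition is needed.
2. The sample size is logarithmic in $p$ and does not depend on the number of hidden nodes or layers. The algorithm runs in polynomial time.
3. We determine the minimax sample size up to a constant factor, jointly in $p$, the error probability and the smallest edge weight.

We take the minimum-ratio description of a total effect from the work cited above, and the top-down layer scheme from Zhou et al. (2027). The new difficulty is that two simultaneous shocks in heavy-tailed variables can imitate one shock in a lighter-tailed variable, and can do so far more often than that shock occurs. We remove these coincidences with a convolution logarithm. This operation is familiar from decompounding (Buchmann and Grübel, 2003) and, in Fourier form, from independent component analysis (Yeredor, 2000; Goyal et al., 2014). To our knowledge, its localization to the tails and the resulting rate are new.

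Sections 2–4 give the model, the algorithm and the results. Sections 5–7 contain the proofs.

## 2 Definitions

Let $\mathcal V=\{1,\dots,p\}$, $p\ge2$, be the observed nodes, and let $\mathcal H$ be an unknown finite set of hidden nodes. On a DAG with node set $\mathcal V\cup\mathcal H$, consider

$$X_j=\sum_{l\to j}b_{jl}X_l+\varepsilon_j,\qquad b_{jl}>0,\tag{2.1}$$

with independent real errors. We observe $n$ independent copies of $(X_j)_{j\in\mathcal V}$. The weight of a directed path is the product of its coefficients.

**Definition 1.** *The total effect $\pi_{jl}$ is the total weight of the directed paths from $l$ to $j$, with $\pi_{jj}=1$. For $j,m\in\mathcal V$, the direct effect $\beta_{jm}$ is the total weight of the paths of positive length from $m$ to $j$ that have no observed interior node. The DAG $\mathcal G$ on $\mathcal V$ has parent sets $\mathrm{pa}_j=\{m:\beta_{jm}>0\}$.*

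Our target is $\mathcal G$. When $\mathcal H=\emptyset$, it is the DAG of (2.1), which is the target of TopHeat.

**Definition 2.** *The layer $\mathcal A_t$ consists of the nodes $j$ for which the longest directed path of $\mathcal G$ ending at $j$ has length $t$.*

Primes denote an independent copy of the model. Put

$$\xi_l=\varepsilon_l-\varepsilon_l',\qquad Y_j=X_j-X_j'=\sum_{l\in\mathcal V\cup\mathcal H}\pi_{jl}\xi_l.$$

Differencing disjoint pairs of observations gives $\lfloor n/2\rfloor$ independent copies of $(Y_j)_{j\in\mathcal V}$.

Fix $0<\alpha\le\theta<\infty$ and $K\ge1$; these describe the tails in Assumption 1 below. The letters $C$ and $c$ denote positive constants that depend only on $(\alpha,\theta,K)$. We write

$$\langle s\rangle=\min(1,|s|),\qquad \nu=\tfrac12\min(\alpha,1),\qquad \bar\pi=(2K^2)^{1/\alpha},$$

$$\Psi(\eta)=\eta^{-(2\theta-\alpha)}\{\log(e/\eta)\}^{2(\theta-\alpha)},\qquad 0<\eta\le1.$$

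## 3 Algorithm and Hyperparameters

Each $\xi_l$ moves the pair $(Y_m,Y_j)$ along a line through the origin. By Lemma 1 below, the smallest slope of these lines is $\pi_{jm}$, and $\xi_m$ attains it. We therefore scan candidate slopes upward and stop at the first one along which a single error produces extremes.

**Hyperparameters.** The inputs are $(\alpha,\theta,K)$, an accuracy $\eta\in(0,1]$, an error probability $\delta\in(0,1)$, and a lower bound $\beta\in(0,1]$ on the edge weights. The constants $C_1,C_2,C_3,1/h_0\ge1$ are chosen sufficiently large, in this order, depending only on $(\alpha,\theta,K)$. If $\alpha<\theta$, let

$$r_0=\lceil6\theta/\nu\rceil,\qquad c_0=\min\Big\{\frac{\nu}{4\log(16r_0^2)},\ \theta-\alpha\Big\},\qquad \lambda=\frac{e^{-4\theta/c_0}}{16}.$$

If $\alpha=\theta$, let $\lambda=1$. The mesh is $h=\min(\lambda\eta/2,h_0)$. Take $N=\lceil c_0\log(1/h)\rceil$ if $\alpha<\theta$, and $N=1$ otherwise. Finally, set

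$$D=C_1N,\quad u=\frac Dh,\quad \tau=\frac{(2u)^{-\theta}}{12K},\quad n_0=\lceil C_2u^{2\theta-\alpha}D^{-\alpha}\rceil,\quad J=\lceil C_3\log(p/\delta)\rceil.$$

**Test functions.** The candidate slopes form the grid $\mathcal W=\{0,h,2h,\dots\}\cap[0,\bar\pi+1]$. Let $w\in\mathcal W$ and $y\in\mathbb R^2$. If $\alpha=\theta$, put

$$g_w(y)=\mathbf 1\{|y_1|>u,\ |y_2/y_1-w|\le h\}.$$

If $\alpha<\theta$, put $z=A_wy=(y_1/u,\ (y_2-wy_1)/D)$ and

$$g_w(y)=Q\Big(\frac{z_1^2}{|z|^2}\,\psi(|z|)\Big),\qquad g_w(0)=0,$$

where

$$\psi(s)=1-\Big(\frac{\sin s}{s}\Big)^2,\qquad Q(x)=\sum_{i=N}^{2N}\binom{2N}{i}x^i(1-x)^{2N-i}.$$

In both cases $0\le g_w\le1$. Write $\Delta_yf=f(\cdot+y)-f$.

**Step 1 (total effects).** Fix distinct $j,m\in\mathcal V$, and split the available copies of $Z=(Y_m,Y_j)$ into $J$ groups of size at least $2n_0+N^2$. Within a group, form $n_r=\lceil n_0/r^3\rceil$ blocks of size $r$ for each $r=1,\dots,N$, all disjoint. Compute

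$$\widehat L(w)=\sum_{r=1}^N\frac{(-1)^{r-1}}{r\,n_r}\sum_{\text{blocks of size }r}\Delta_{Z^{(1)}}\cdots\Delta_{Z^{(r)}}g_w(0),\tag{3.1}$$

where $Z^{(1)},\dots,Z^{(r)}$ are the members of the block. Flag $w$ if $\widehat L(w)>\tau$ in at least $J/5$ groups. Let $\widehat\pi_{jm}$ be the smallest flagged slope, or zero if there is none.

**Step 2 (layers).** Starting from $\widehat{\mathcal C}_0=\mathcal V$, put

$$\widehat{\mathcal A}_t=\{j\in\widehat{\mathcal C}_t:\widehat\pi_{jm}\le\beta/2\text{ for all }m\in\widehat{\mathcal C}_t\setminus\{j\}\},\qquad \widehat{\mathcal C}_{t+1}=\widehat{\mathcal C}_t\setminus\widehat{\mathcal A}_t.$$

If a layer is empty while nodes remain, return the empty graph.

**Step 3 (edges).** For each $j\in\widehat{\mathcal A}_t$, start with $\mathcal P=\emptyset$ and scan the nodes $m$ of $\widehat{\mathcal A}_{t-1},\dots,\widehat{\mathcal A}_0$ in this order. Compute

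$$\widehat\beta_{jm}=\widehat\pi_{jm}-\sum_{k\in\mathcal P}\widehat\beta_{jk}\widehat\pi_{km},\tag{3.2}$$

and add $m$ to $\mathcal P$ if $\widehat\beta_{jm}>\beta/2$. The final $\mathcal P$ is the parent set of $j$ in $\widehat{\mathcal G}$.

A block needs at most $2^N=O(n_0)$ evaluations of $g_w$, and Steps 2–3 need $O(p^3)$ operations. The cost is therefore polynomial in $n$, $p$ and $1/\eta$.

## 4 Theoretical Results

**Assumption 1.** *For all $j\in\mathcal V$ and $x\ge1$,*

$$P(|\xi_j|>x)\ge K^{-1}x^{-\theta},\qquad P(|Y_j|>x)\le Kx^{-\alpha}.$$

**Assumption 2.** *Every edge $m\to j$ of $\mathcal G$ has $\beta_{jm}\ge\beta$.*

**Assumption 3.** *For some $M\ge1$ and all $j,m\in\mathcal V$, we have $\sum_{k\in\mathrm{pa}_j}\beta_{jk}\le M$ and $\sum_{k\in\mathrm{pa}_j}\pi_{km}\le M$.*

Assumption 1 gives each observed node a heavy-tailed error of its own. It restricts the hidden nodes only through the observed margins. Its second inequality extends to all $x>0$ because $K\ge1$. If the in-degrees of $\mathcal G$ are at most $d\ge1$, then Lemma 2 shows that Assumption 3 holds with $M=d\bar\pi$. Hubs with arbitrarily many children are thus allowed.

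**Theorem 1.** *Under Assumption 1, if $n\ge C\Psi(\eta)\log(p/\delta)$, then*

$$P\Big(\max_{j\ne m}|\widehat\pi_{jm}-\pi_{jm}|\le\eta\Big)\ge1-\delta.$$

**Theorem 2.** *Let Assumptions 1–3 hold, let $\eta\le\beta/(12M^2)$, and let $n\ge C\Psi(\eta)\log(p/\delta)$. With probability at least $1-\delta$, all layers are recovered, $\widehat{\mathcal G}=\mathcal G$, and $|\widehat\beta_{jm}-\beta_{jm}|\le5M^2\eta$ on every edge. In particular, exact recovery is achieved from*

$$n\ge C\,\Psi(\beta/M^2)\log(p/\delta)$$

*observations.*

Let $n^*$ be the smallest $n$ for which some estimator returns $\mathcal G$ with probability at least $1-\delta$ in every model (2.1) that satisfies Assumptions 1–3.

**Theorem 3.** *There are $K_0,\beta_0,c>0$, depending only on $(\alpha,\theta)$, such that*

$$n^*\ge c\,\Psi(\beta)\log(p/\delta)$$

*whenever $K\ge K_0$, $M\ge1$, $\beta\le\beta_0$, $p\ge2$ and $\delta\le1/20$. In this range, for fixed $(\alpha,\theta,K,M)$, it follows that $n^*\asymp\Psi(\beta)\log(p/\delta)$.*

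When $\alpha=\theta$, the rate is $\beta^{-\theta}\log(p/\delta)$ for every $\theta>0$. The lower bound then uses only errors with $P(\varepsilon_l>x)\sim c_lx^{-\theta}$. When $\alpha<\theta$, the heavier variables cost a further factor $\{\beta^{-1}\log(e/\beta)\}^{2(\theta-\alpha)}\beta^{\theta-\alpha}$.

**Corollary 1.**

*(a) Under Assumptions 1–2 alone, $n\ge C\Psi(\beta^5)\log(p/\delta)$ suffices for exact recovery.*

*(b) Suppose the second bound of Assumption 1 is weakened to $K(x/\Lambda)^{-\alpha}$ for a known $\Lambda\ge1$. After the data are rescaled, Theorems 1–2 hold with $(\Lambda/\eta)^{4\theta}$ in place of $\Psi(\eta)$.*

*(c) There is an estimator, requiring no model constants, with $P(\widehat{\mathcal G}=\mathcal G)\to1$ in every fixed model (2.1) of the following kind: for each $j\in\mathcal V$, the error $\varepsilon_j$ has a regularly varying right tail with its own index, and $E|X_j|^a<\infty$ for some $a>0$.*

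Positivity cannot be dropped once hidden nodes are allowed. The model $X_1=\varepsilon_1+H$, $X_2=H+\varepsilon_2$ has no edge. It can also be written as $X_2=X_1-\varepsilon_1+\varepsilon_2$, with $\varepsilon_1$ regarded as the hidden variable; see Salehkaleybar et al. (2020) for this type of ambiguity. Hence the signed-coefficient extension in Zhou et al. (2027) has no analogue here.

For growing $p$, our uniform conditions replace the separation conditions of Zhou et al. (2027), and we do not claim that theirs imply ours. We also need some polynomial bound on the left tails. The constants have not been optimized for practical use.

## 5 Proof of Theorem 1

We begin with two lemmas about the model. Lemma 1(a) is the linear case of Lemma 6 in Routh (2026).

**Lemma 1.** *(a) $\pi_{jl}\ge\pi_{jm}\pi_{ml}$ for all $j,m,l$, with equality when $l=m$.*

*(b) For a node set $\mathcal I$ and $j,m\in\mathcal I$, let $B^{\mathcal I}_{jm}$ be the total weight of the paths of positive length from $m$ to $j$ with no interior node in $\mathcal I$. Then $0\le B^{\mathcal I}_{jm}\le\pi_{jm}$, and the matrix $(\pi_{jm})_{j,m\in\mathcal I}$ has inverse $I-B^{\mathcal I}$.*

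**Proof of Lemma 1:** The product in (a) is the total weight of the paths from $l$ to $j$ that visit $m$. For (b), split each path at its last node in $\mathcal I$ before $j$. This gives $\pi_{jm}=\mathbf 1\{j=m\}+\sum_{k\in\mathcal I}B^{\mathcal I}_{jk}\pi_{km}$. ■

For the rest of this section, fix distinct $j,m\in\mathcal V$ and write

$$\pi=\pi_{jm},\qquad U=Y_m,\qquad V=Y_j-\pi Y_m,\qquad Z_l=(\pi_{ml},\pi_{jl})\,\xi_l,$$

so that $Z=\sum_lZ_l$. By Lemma 1(a), both $U$ and $V$ are nonnegative combinations of the $\xi_l$, and $V$ does not involve $\xi_m$. We will use the elementary inequality

$$P(|R_1|>x)\le2P(|R_1+R_2|>x),\tag{5.1}$$

valid when $R_2$ is symmetric and independent of $R_1$.

**Lemma 2.** *Under Assumption 1, the following hold.*

*(a) $\pi\le\bar\pi$, and $P(|V|>y)\le Cy^{-\alpha}$ for $y>0$.*

*(b) $P(|U|>x,\ |V|>y,\ UV<0)\le C(xy)^{-\alpha}$ for $x,y>0$.*

*(c) There is $s_0=s_0(\alpha,K)\in(0,1]$ such that, for $k\in\mathcal V$ and $0<s\le s_0$,*

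$$E\langle sY_k\rangle\le Cs^\nu,\qquad \sum_lE\langle s\pi_{kl}\xi_l\rangle^2\le Cs^\nu.$$

**Proof of Lemma 2:** (a) If $\pi>0$, then (5.1) gives

$$K^{-1}\le P(|\pi\xi_m|>\pi)\le2P(|Y_j|>\pi)\le2K\pi^{-\alpha}.$$

The tail bound follows from $|V|\le|Y_j|+\bar\pi|Y_m|$.

(b) For independent real variables, an increasing event and a decreasing event are nonpositively correlated; this is Harris's inequality (Esary et al., 1967). Thus $P(U>x,V<-y)\le P(U>x)P(V<-y)$. The same holds with the signs reversed.

(c) The first bound follows from $\langle x\rangle\le|x|^\nu$ and $E|Y_k|^\nu\le C$. Let $\phi_l$ be the characteristic function of $\pi_{kl}\xi_l$. It takes values in $[0,1]$ because $\xi_l$ is a symmetrization. The product $\phi=\prod_l\phi_l$ satisfies $1-\phi(x)\le2E\langle xY_k\rangle\le Cx^\nu\le1/2$ for $0\le x\le s_0$. Therefore

$$\sum_l\{1-\phi_l(x)\}\le-\log\phi(x)\le2\{1-\phi(x)\}\le Cx^\nu.$$

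Average over $x\in[0,s]$ and use $1-(\sin y)/y\ge\langle y\rangle^2/7$. ■

We also need the following classical facts.

**Lemma 3.** *(Boas, 1954, Chapters 6 and 11) Let $f$ be entire of exponential type at most $\sigma$ and bounded on $\mathbb R$. Then $|f(x+iy)|\le\|f\|_\infty e^{\sigma|y|}$ and $\|f^{(k)}\|_\infty\le\sigma^k\|f\|_\infty$. If $f\in L^1(\mathbb R)$, then also $\|f^{(k)}\|_1\le\sigma^k\|f\|_1$.*

Until the end of Lemma 5, assume $\alpha<\theta$. For small $h_0$ we have $N\ge2$ and $h^{-1}\le u\le h^{-2}$. Hence $(c_0/2)\log u\le N\le c_0\log u+1$, and the choices of $c_0$ and $\lambda$ give

$$(16\lambda)^N\le u^{-2\theta},\qquad (16r_0^2)^N\le Cu^{\nu/4},\qquad 2^N\le2u^{0.7(\theta-\alpha)}.\tag{5.2}$$

Let $\mathcal B_\sigma$ consist of the bounded continuous functions on $\mathbb R^2$ whose restriction to every line, parametrized at unit speed, extends to an entire function of exponential type at most $\sigma$. By Lemma 3 and Montel's theorem, this extension property survives bounded pointwise limits. So $\mathcal B_\sigma$ is a Banach space in the supremum norm. It is stable under convolution with probability measures, as one sees by approximating a measure weakly by finitely supported ones.

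The function $\psi(|z|)/|z|^2$ is an entire function of $z_1^2+z_2^2$, and its extension is bounded by $Ce^{2\|z\|}$ on $\mathbb C^2$. Moreover $\deg Q\le2N$ and $\|A_w\|\le(\bar\pi+3)/D$. Thus

$$g_w\in\mathcal B_\sigma,\qquad \sigma=4(\bar\pi+3)/C_1.$$

For $f\in\mathcal B_\sigma$, Lemma 3 gives

$$\|\Delta_yf\|_\infty\le2\langle\sigma|y|\rangle\|f\|_\infty,\qquad \big\|\tfrac12(\Delta_y+\Delta_{-y})f\big\|_\infty\le2\langle\sigma|y|\rangle^2\|f\|_\infty.\tag{5.3}$$

Define $Tf=Ef(\cdot+Z)$, $T_lf=Ef(\cdot+Z_l)$ and $\kappa_l=2E\langle\sigma|Z_l|\rangle^2$. By Lemma 2(c), we can choose $C_1$ so large that

$$4E\langle\sigma|Z|\rangle^2\le\lambda,\qquad \sum_l\kappa_l\le\lambda.\tag{5.4}$$

Since $Z$ and $Z_l$ are symmetric, (5.3) yields $\|T-I\|\le\lambda$ and $\|T_l-I\|\le\kappa_l$. We may therefore define $\log T$ and $\log T_l$ by the usual power series. Put

$$L_l(w)=\{(\log T_l)g_w\}(0).$$

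The next lemma separates the contributions of the individual errors.

**Lemma 4.** *For every $w\in\mathcal W$, we have $\big|E\widehat L(w)-\sum_lL_l(w)\big|\le\lambda^N$.*

**Proof of Lemma 4:** The $T_l$ commute, and independence gives $T=\prod_lT_l$. Hence $A=\sum_l\log T_l$ satisfies $e^A=T$ and $\|A\|\le2\lambda<\log2$. For such $A$, the composed series for $\log e^A$ converges absolutely and equals $A$. Thus $\log T=\sum_l\log T_l$.

A block of size $r$ in (3.1) has expectation $\{(T-I)^rg_w\}(0)$. So $E\widehat L(w)$ is the $N$th partial sum of the series for $\{(\log T)g_w\}(0)$. The remainder is at most $\sum_{r>N}\lambda^r\le\lambda^N$ in absolute value. ■

The logarithm of a probability measure is a signed object, so the other errors could in principle cancel the contribution of $\xi_m$. The next lemma excludes this. Let $a_l\in[0,1]$ be the first coordinate of the unit vector in the direction of $A_w(\pi_{ml},\pi_{jl})$, with $a_l=0$ if that vector is zero.

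**Lemma 5.** *(a) If $a_l\le\lambda$, then $|L_l(w)|\le2\kappa_l\lambda^N$.*

*(b) If $a_l>\lambda$, then $L_l(w)\ge\frac12Eg_w(Z_l)-u^{-2\theta}v_l$, where the numbers $v_l\ge0$ have sum at most one.*

**Proof of Lemma 5:** The value $Q(x)$ is the probability of at least $N$ successes in $2N$ trials with success probability $x$. For $x\in[0,1]$ we therefore have

$$x^N\le Q(x)\le(4x)^N,\qquad Q'(x)=N\tbinom{2N}{N}x^{N-1}(1-x)^N\le N4^Nx^{N-1}.\tag{5.5}$$

(a) The number $L_l(w)$ depends only on the restriction of $g_w$ to the line carrying $Z_l$. On that line, $g_w\le(4\lambda^2)^N\le\lambda^N$. The bound $\|T_l-I\|\le\kappa_l$ also holds for bounded functions of type $\sigma$ on that line. Summing the series proves (a).

(b) Put

$$S=\frac{\pi_{ml}\xi_l}{a_lu},\qquad v=v_l=E\langle S\rangle^2,\qquad \gamma(s)=Q(a_l^2\psi(s)),\qquad \bar\gamma=(4a_l^2)^N.$$

Lemma 2(c), applied with $s=1/(\lambda u)$, gives $\sum_lv_l\le Cu^{-\nu}\le1$. For independent copies $S_i$ of $S$,

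$$L_l(w)=\sum_{r\ge1}\frac{(-1)^{r-1}}rI_r,\qquad I_r=E\,\Delta_{S_1}\cdots\Delta_{S_r}\gamma(0),\qquad I_1=Eg_w(Z_l).$$

We have $\langle s\rangle^2/4\le\psi(s)\le\langle s\rangle^2$. Also $|\psi'(s)|\le4\langle s\rangle$, by Lemma 3 and $\psi'(0)=0$. Hence (5.5) implies

$$16^{-N}\bar\gamma\langle s\rangle^{2N}\le\gamma(s)\le\bar\gamma\langle s\rangle^{2N},\qquad |\gamma'(s)|\le4N\bar\gamma\langle s\rangle^{2N-1}.\tag{5.6}$$

First consider $r>r_0$. The function $\gamma$ has type at most $4N$ and is bounded by one. Symmetry of $S$ and Lemma 3 give $|I_r|\le(8N^2v)^r$. For small $h_0$ we have $8N^2v\le u^{-\nu/2}\le1/2$, and so

$$\sum_{r>r_0}|I_r|\le16N^2v\,u^{-3\theta}\le\tfrac12u^{-2\theta}v.\tag{5.7}$$

Next let $2\le r\le r_0$, and suppose that $|S_1|\ge|S_2|$ are the two largest magnitudes. The $r$-fold difference is a signed sum of $2^{r-1}$ increments $\gamma(s+S_2)-\gamma(s)$, with $s$ and $s+S_2$ in $[-r|S_1|,r|S_1|]$. Each increment has magnitude at most

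$$4N\bar\gamma\,(r\langle S_1\rangle)^{2N-1}\langle S_2\rangle.$$

This follows from the derivative bound in (5.6) if $|S_2|\le1$, and from $0\le\gamma\le\bar\gamma$ otherwise. Summing over the possible positions of the two largest magnitudes gives

$$|I_r|\le CNr_0^{2N}\,\bar\gamma\,E\langle S\rangle^{2N-1}\,E\langle S\rangle.$$

Here $E\langle S\rangle\le\sqrt v\le Cu^{-\nu/2}$. Splitting at $\langle s\rangle=\lambda$ shows that $\langle s\rangle^{2N-1}\le\lambda^{-1}\langle s\rangle^{2N}+\lambda^{2N-3}\langle s\rangle^2$. By (5.6) and (5.2),

$$\bar\gamma E\langle S\rangle^{2N-1}\le\lambda^{-1}16^NI_1+4^N\lambda^{2N-3}v\le C16^N(I_1+u^{-2\theta}v).$$

Using (5.2) once more, we obtain for small $h_0$

$$\sum_{r=2}^{r_0}|I_r|\le CNu^{-\nu/4}(I_1+u^{-2\theta}v)\le\tfrac12(I_1+u^{-2\theta}v).$$

Together with (5.7), this proves (b). ■

We now treat all $\alpha\le\theta$. Let $w^*\in\mathcal W$ satisfy $|w^*-\pi|\le h/2$.

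**Lemma 6.** *(a) $P\{\widehat L(w^*)>\tau\}\ge2/5$.*

*(b) If $w\in\mathcal W$ and $d=(\pi-w)/h\ge2/\lambda$, then $P\{\widehat L(w)>\tau\}\le2^{-5}d^{-\alpha}$.*

**Proof of Lemma 6:** *The case $\alpha=\theta$.* Here $\widehat L(w)$ is a sample proportion based on $n_0$ observations. In the setting of (b), $g_w(Z)=1$ forces $|U|>u$ and $V/U\le-dh/2$. Lemma 2(b) and Markov's inequality give

$$P\{\widehat L(w)>\tau\}\le C(udD)^{-\theta}/\tau\le C(dC_1)^{-\theta},$$

with $C$ independent of $C_1$. A large $C_1$ proves (b).

For (a), note that $g_{w^*}(Z)=1$ whenever $|\xi_m|>2u$, $|U-\xi_m|\le u$ and $|V|\le D/2$. The last two events are jointly independent of $\xi_m$. By (5.1) and Lemma 2(a), their intersection has probability at least $1/2$ for large $C_1$. Hence $Eg_{w^*}(Z)\ge6\tau$. Chebyshev's inequality gives $P\{\widehat L(w^*)\le\tau\}\le1/(n_0\tau)$, which is at most $1/2$ for large $C_2$.

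*The case $\alpha<\theta$, part (a).* At $w=w^*$ we have $a_m^2\ge4/5$. If $|\xi_m|>2u$, then $|A_{w^*}Z_m|>2$ and $g_{w^*}(Z_m)\ge Q(3/5)\ge1/2$. Thus $Eg_{w^*}(Z_m)\ge6\tau$. Lemmas 4–5 and (5.2) yield

$$E\widehat L(w^*)\ge3\tau-Cu^{-2\theta}\ge2\tau.$$

The statistic (3.1) is a sum of independent terms, each of magnitude at most $b=N^22^N/n_0$. By (5.2),

$$b/\tau\le CN^2D^\alpha u^{-0.3(\theta-\alpha)},$$

which tends to zero with $h$. Let $s^2=\operatorname{Var}\widehat L(w^*)$. If $s\le\tau/2$, Chebyshev's inequality proves (a). Otherwise we apply the Berry–Esseen theorem, which bounds the Kolmogorov distance to the normal law by an absolute constant times $s^{-3}$ times the sum of the third absolute central moments. It gives

$$P\{\widehat L(w^*)>E\widehat L(w^*)\}\ge\tfrac12-Cb/s\ge\tfrac25$$

for small $h_0$.

*The case $\alpha<\theta$, part (b).* Lemma 1(a) gives $\pi_{jl}-w\pi_{ml}\ge dh\,\pi_{ml}$. Hence $a_l\le1/d\le\lambda$ for all $l$, and Lemmas 4 and 5(a) imply

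$$|E\widehat L(w)|\le3\lambda^N.\tag{5.8}$$

Suppose $g_w(y)>\lambda^N$, and let $z=A_wy$. By (5.5), $z_1^2\psi(|z|)/|z|^2>\lambda^2$. Consequently $|z_1|>\lambda$ and $|z_2|<|z_1|/\lambda$. In the original coordinates this gives

$$|y_1|>\lambda u,\qquad (y_2-\pi y_1)/y_1<-dh/2.\tag{5.9}$$

Consider a block of size $r$, with corresponding copies $(U_i,V_i)$ of $(U,V)$, and let $F$ be its $r$-fold difference in (3.1). Define

$$\Omega_{ik}=\Big\{|U_i|>\frac{\lambda u}r,\ |V_k|>\frac{\lambda dD}{2r},\ U_iV_k<0\Big\},\qquad \Omega=\bigcup_{i,k\le r}\Omega_{ik}.$$

Outside $\Omega$, no subset sum of the block satisfies (5.9), so $|F|\le2^r\lambda^N$ there. Moreover,

$$P(\Omega_{ik})\le Cr^{2\alpha}(udD)^{-\alpha}.$$

This follows from Lemma 2(b) if $i=k$, and from independence and Lemma 2(a) otherwise.

By (5.3), $F^2\le\prod_{i\le r}4\langle\sigma|Z^{(i)}|\rangle^2$. The factors with indices outside $\{i,k\}$ are independent of $\Omega_{ik}$. So (5.4) gives

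$$E(F^2\mathbf 1_\Omega)\le Cr^{2+2\alpha}\lambda^{(r-2)_+}(udD)^{-\alpha}.$$

Let $\widehat L^\circ$ be (3.1) with each $F$ replaced by $F\mathbf 1_\Omega$. Then $|\widehat L(w)-\widehat L^\circ|\le2(2\lambda)^N$, and

$$\operatorname{Var}\widehat L^\circ\le\frac{C(udD)^{-\alpha}}{n_0}\sum_{r\ge1}r^{3+2\alpha}\lambda^{(r-2)_+}\le\frac C{C_2}\,\tau^2d^{-\alpha},$$

with $C$ independent of $C_2$. By (5.2) and (5.8), the event $\widehat L(w)>\tau$ implies $\widehat L^\circ-E\widehat L^\circ>\tau/2$ when $h_0$ is small. Chebyshev's inequality with a large $C_2$ proves (b). ■

**Proof of Theorem 1:** By Lemma 6(a) and Hoeffding's inequality, $w^*$ is left unflagged with probability at most $e^{-2J/25}$. By Lemma 6(b), a grid point with $d\ge2/\lambda$ is flagged with probability at most

$$2^J(2^{-5}d^{-\alpha})^{J/5}=d^{-\alpha J/5}.$$

These values of $d$ are at least two and are spaced one apart. Once $\alpha J/5\ge2$, the bounds therefore sum to at most $3\cdot2^{-\alpha J/5}$. Outside these events,

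$$\pi-2h/\lambda<\widehat\pi_{jm}\le\pi+h/2,$$

so the error is at most $\eta$. For large $C_3$, a union bound over the fewer than $p^2$ pairs gives failure probability at most $\delta$.

The procedure needs $2J(2n_0+N^2)$ observations. Since $u^{2\theta-\alpha}D^{-\alpha}=h^{-(2\theta-\alpha)}D^{2(\theta-\alpha)}$ and $h\ge c\eta$, this number is at most $C\Psi(\eta)\log(p/\delta)$. ■

## 6 Proof of Theorem 2

**Proof of Theorem 2:** We argue deterministically on the event of Theorem 1.

Suppose the layers before $\mathcal A_t$ have been recovered. A node $j\in\mathcal A_t$ has no ancestor among the other remaining nodes, so each relevant $\widehat\pi_{jm}$ is at most $\eta<\beta/2$. Every other remaining node $j$ has a remaining parent $m$, for which $\widehat\pi_{jm}\ge\beta-\eta>\beta/2$. Hence $\widehat{\mathcal A}_t=\mathcal A_t$, and induction recovers all layers.

Fix $j$. We show by induction along the scan that

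$$|\widehat\beta_{jm}-\beta_{jm}|\le5M^2\eta<\beta/2.\tag{6.1}$$

When $m$ is reached, the induction hypothesis implies that $\mathcal P$ consists exactly of the parents scanned so far. It also gives $0<\widehat\beta_{jk}\le\frac32\beta_{jk}$ for $k\in\mathcal P$. Put $\mathcal I=\mathcal P\cup\{m\}$.

Let $l\in\mathcal I$. A scanned node $k\ne l$ with $\pi_{kl}>0$ lies in a later layer than $l$, so it is scanned before $l$. Lemma 1(b), applied to $\mathcal V$, therefore gives $\pi_{jl}=\sum_{k\in\mathcal I}\beta_{jk}\pi_{kl}$. Comparing this with (3.2) at node $l$, we find

$$e_l:=\sum_{k\in\mathcal I}(\widehat\beta_{jk}-\beta_{jk})\pi_{kl}=(\widehat\pi_{jl}-\pi_{jl})-\sum_{k\in\mathcal P\text{ scanned before }l}\widehat\beta_{jk}(\widehat\pi_{kl}-\pi_{kl}).$$

Thus $|e_l|\le(1+\frac32M)\eta\le\frac52M\eta$. Inverting this linear system by Lemma 1(b), now applied to $\mathcal I$, gives

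$$|\widehat\beta_{jm}-\beta_{jm}|=\Big|e_m-\sum_{l\in\mathcal P}e_lB^{\mathcal I}_{lm}\Big|\le\tfrac52M\eta\Big(1+\sum_{l\in\mathrm{pa}_j}\pi_{lm}\Big)\le5M^2\eta.$$

This proves (6.1), so $m$ is accepted if and only if it is a parent of $j$. The last assertion of the theorem follows from $\Psi(x/12)\le C\Psi(x)$. ■

**Proof of Corollary 1:** (a) Each $k\in\mathrm{pa}_j$ has $E\langle s_0\pi_{jk}\xi_k\rangle^2\ge(s_0\beta)^2/K$. Lemma 2(c) then gives $|\mathrm{pa}_j|\le C\beta^{-2}$. So Assumption 3 holds with $M=C\beta^{-2}$.

(b) The argument of Lemma 2(a) now gives $\pi_{jm}\le\Lambda\bar\pi$. For a fixed pair, Section 5 uses Assumption 1 only through the two marginal tail bounds, the bound $\pi\le\bar\pi$, and the lower tail bound for $\xi_m$ at $2u$.

Apply Step 1 to $(Y_m/\Lambda,Y_j/\Lambda^2)$, with accuracy $\eta/\Lambda$ and with $2\theta$ in place of $\theta$. The errors of this pair are $\xi_l/\Lambda$, its smallest slope is $\pi_{jm}/\Lambda\le\bar\pi$, and its margins satisfy the required tail bounds. Since $u\ge\Lambda$,

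$$P(|\xi_m|/\Lambda>2u)\ge K^{-1}(2u)^{-2\theta}.$$

Multiplying the estimate by $\Lambda$ gives accuracy $\eta$ for all pairs from $C(\Lambda/\eta)^{4\theta}\log(p/\delta)$ observations. The proof of Theorem 2 is unchanged.

(c) If $\mu_j$ is a median of $\varepsilon_j$, then $P(|\xi_j|>x)\ge\frac12P(\varepsilon_j>x+\mu_j)$. Regular variation and Markov's inequality thus show that Assumptions 1–3 hold with $(\alpha,\theta,K,\beta,M)=(1/i,i,i,1/i,i)$ for all large integers $i$. Run the algorithm with these values and $\delta=1/i$, using the largest $i\le n$ for which Theorem 2 applies. This $i$ tends to infinity with $n$. ■

## 7 Proof of Theorem 3

We construct two bivariate models, one without an edge and one with an edge of weight $\beta$. Hidden variables conceal moderate shocks of $\varepsilon_1$ by moment matching. Very large shocks are concealed by pairs of simultaneous hidden shocks. In this section, constants depend only on $(\alpha,\theta)$.

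Fix an integer $k_0>\theta+1$, and let $f$ be the probability density proportional to $\{\sin(y/(2k_0))/y\}^{2k_0}$. It has exponential type one, and its tail probabilities are $o(y^{-\theta})$.

**Lemma 7.** *For every integer $q\ge1$ there are real numbers $\omega_{q,k}$, $q\le k<2q$, with $\sum_k\omega_{q,k}=-1$ and $1+\sum_k|\omega_{q,k}|\le9^q$, such that*

$$e_q(y):=\Big\|f+\sum_k\omega_{q,k}f(\cdot-ky/q)\Big\|_1\le(4y/q)^q\qquad\text{for }0\le y\le q.$$

**Proof of Lemma 7:** By the binomial theorem, the polynomial

$$\sum_{k<q}\binom{2q-1}kz^k(1-z)^{2q-1-k}$$

has the form $1+\sum_{k=q}^{2q-1}\omega_{q,k}z^k$. It vanishes at $z=1$, and its absolute coefficients sum to at most $3^{2q-1}$. Substitute for $z$ the operator of translation by $y/q$. Lemma 3 gives $\|(1-z)^sf\|_1\le(y/q)^s$. Every term above has $s\ge q$, and the binomial coefficients sum to at most $4^q$. ■

Write $[y]$ for the point mass at $y$, and $\mathrm{CP}(\mu)$ for the compound Poisson law with finite intensity $\mu$. Let

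$$q_0=\lceil4\theta\rceil+4,\qquad q(x)=q_0+\lfloor(\theta-\alpha)\log_9x\rfloor.$$

Define a measure $\rho$ on $[1,\infty)$ and a cutoff $x_*$ as follows.

- If $\alpha=\theta$, let $\rho(dx)=\theta x^{-1-\theta}dx$ and $x_*=\infty$.
- If $\alpha<\theta$, let $\rho=\sum_{x\in\{1,2,4,\dots\}}x^{-\theta}[x]$ and $x_*=c_*\beta^{-1}\log(1/\beta)$. Here $c_*=(c'/4)e^{-2\theta/c'}$ and $c'=(\theta-\alpha)/(2\log9)$. We take $\beta_0$ so small that $\beta x_*\ge1$.

For $x\ge1$ and $q=q(x)$, put

$$\mu_0^x=[(x,0)]+[(x,\beta x)]+\sum_k\omega_{q,k}^+[(x,k\beta x/q)],$$

$$\mu_1^x=[(x,\beta x)]+\sum_k\omega_{q,k}^-[(x,k\beta x/q)],$$

where $\omega^+$ and $\omega^-$ are the positive and negative parts. These two measures have the same mass, which is at most $Cx^{\theta-\alpha}$. Let $\mu_i=\int_{x\le x_*}\mu_i^x\,\rho(dx)$ for $i=0,1$. With sums over dyadic $x>x_*$, also let

$$\mu_2=\sum_{x>x_*}\big\{x^{-\alpha}[(x,\beta x)]+(\beta x)^{-\alpha}[(0,-\beta x)]\big\},\qquad \mu_3=\sum_{x>x_*}x^{-\theta}[(x,0)].$$

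Both sums are empty when $\alpha=\theta$. Let $\varepsilon_2$ have law $f*\mathrm{CP}(\rho)$, and let $R$ be the law of $(0,\varepsilon_2)$. Our two distributions are

$$P_0=R*\mathrm{CP}(\mu_0+\mu_2+\mu_3),\qquad P_1=R*\mathrm{CP}(\mu_1+\mu_2).$$

**Lemma 8.** *For $i=0,1$, the law $P_i$ arises from a model (2.1) with $\beta_{21}=i\beta$ and $\beta_{12}=0$. This model satisfies Assumptions 1–3 with $M=1$ and a constant $K_0$ independent of $\beta$.*

**Proof of Lemma 8:** The intensity in $P_i$ dominates the image of $\rho$ under $x\mapsto(x,i\beta x)$. This part represents an error $\varepsilon_1\sim\mathrm{CP}(\rho)$ and an edge $1\to2$ of weight $i\beta$.

The remaining intensity lies on the vertical axis and on finitely many rays with slopes $s\in[\beta,2\beta)$. Each ray gives an independent hidden root, with weight $1$ on node 1 and weight $s-i\beta\ge0$ on node 2. The vertical axis gives a hidden root whose only child is node 2. Edges of weight zero are omitted. Assumptions 2–3 are immediate.

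Consider the event that $\varepsilon_1'$ has no jump and $\varepsilon_1$ has exactly one. It shows that

$$P(\xi_1>x)\ge e^{-2\rho([1,\infty))}\rho((x,\infty))\ge cx^{-\theta},\qquad x\ge1.$$

By (5.1), a bound of the same form holds for $|\xi_2|$.

Each of the two intensities has total mass at most $C$, and gives mass at most $Cs^{-\alpha}$ to $\{|y|>s\}$ for every $s>0$. A sum of $k$ jumps can exceed $s$ in norm only if some jump exceeds $s/k$. The compound Poisson vector therefore has tail at most $Cs^{-\alpha}E(1+\zeta)^\alpha$, where $\zeta$ is Poisson with bounded mean. The same argument applies to $\mathrm{CP}(\rho)$. Together with the tail bound for $f$, this verifies Assumption 1. ■

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Hellinger distance $H$ is a metric, and it does not increase under a common map or convolution. Its square is subadditive over products, and is bounded by both $\|P-P'\|_1$ and $\chi^2(P,P')$.

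**Lemma 9.** *We have $H^2(P_0,P_1)\le C/\Psi(\beta)$.*

**Proof of Lemma 9:** We first replace $\mu_0$ by $\mu_1$. Their masses agree, so the derivative in $s$ of $\mathrm{CP}(s\mu_0+(1-s)\mu_1)$ is that law convolved with $\mu_0-\mu_1$. Integrating over $s\in[0,1]$ gives

$$\|R*\mathrm{CP}(\mu_0)-R*\mathrm{CP}(\mu_1)\|_1\le\|R*(\mu_0-\mu_1)\|_1\le\int_{x\le x_*}e_{q(x)}(\beta x)\,\rho(dx).\tag{7.1}$$

If $\alpha=\theta$, Lemma 7 bounds the integrand by $C\langle\beta x\rangle^{q_0}$. Since $q_0>\theta$, the integral is at most $C\beta^\theta$. This proves the lemma in that case.

Now let $\alpha<\theta$. For $x\le\beta^{-1/2}$, the integrand is at most $\beta^{q_0/2}\le\beta^{2\theta}$. For $\beta^{-1/2}<x\le x_*$, we have

$$q(x)\ge c'\log(1/\beta),\qquad 4\beta x/q(x)\le e^{-2\theta/c'},$$

so the integrand is again at most $\beta^{2\theta}$. Hence (7.1) is at most $C\beta^{2\theta}\le C/\Psi(\beta)$.

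It remains to compare $\mathrm{CP}(\mu_2+\mu_3)$ with $\mathrm{CP}(\mu_2)$. Fix a dyadic $x>x_*$. Let $\zeta_1,\zeta_2,\zeta_3$ be independent Poisson variables with means

$$m_1=x^{-\alpha},\qquad m_2=(\beta x)^{-\alpha},\qquad m_3=x^{-\theta},$$

all at most one. Because $(x,0)=(x,\beta x)+(0,-\beta x)$, the contributions of this scale to the two laws are the images of $(\zeta_1+\zeta_3,\zeta_2+\zeta_3)$ and $(\zeta_1,\zeta_2)$ under the same linear map.

Replacing $\zeta_3$ by a Bernoulli variable with mean $m_3$ changes its law by at most $2m_3^2$ in $\|\cdot\|_1$. After this replacement, the likelihood ratio of the first pair to the second is $1-m_3+m_3\zeta_1\zeta_2/(m_1m_2)$. Its variance is at most

$$m_3^2(1+1/m_1)(1+1/m_2)\le4m_3^2/(m_1m_2).$$

The squared Hellinger distance at this scale is thus at most $12m_3^2/(m_1m_2)=12\beta^\alpha x^{-2(\theta-\alpha)}$. The scales are independent, so

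$$H^2\{\mathrm{CP}(\mu_2+\mu_3),\mathrm{CP}(\mu_2)\}\le C\beta^\alpha x_*^{-2(\theta-\alpha)}\le C/\Psi(\beta).$$

The triangle inequality combines this with the bound on (7.1). ■

**Proof of Theorem 3:** Form $k=\lfloor p/2\rfloor\ge p/3$ independent pairs of nodes. Give each pair the law $P_0$ or $P_1$ according to an independent fair coin. A leftover node is isolated and has law $\mathrm{CP}(\rho)$. By Lemma 8, all these models satisfy Assumptions 1–3, and recovering $\mathcal G$ means recovering every coin.

Write $H=H(P_0,P_1)$, and take $\beta_0$ so small that $H\le1$. Le Cam's inequality (Tsybakov, 2009, Section 2.4) bounds the Bayes error for one coin from below:

$$\epsilon_n=\frac12\int\min(dP_0^{\otimes n},dP_1^{\otimes n})\ge\frac14(1-H^2/2)^{2n}\ge\frac14e^{-2nH^2}.$$

The posterior distribution of the coins is a product. No estimator therefore has average success probability above $(1-\epsilon_n)^k$. Success probability $1-\delta$ in every model thus forces $k\epsilon_n\le-\log(1-\delta)\le2\delta$. Since $p/\delta\ge40$, it follows that

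$$2nH^2\ge\log\frac p{24\delta}\ge\frac18\log\frac p\delta.$$

Lemma 9 now gives $n\ge c\,\Psi(\beta)\log(p/\delta)$. For fixed $M$, Theorem 2 supplies the matching upper bound. ■

## Bibliography

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bücher, A. and M. Krali (2026). Causal and conditional tail coefficients: asymptotics, inference and graph recovery. arXiv:2611.18225.

Buchmann, B. and R. Grübel (2003). Decompounding: an estimation problem for Poisson random sums. *The Annals of Statistics 31*(4), 1054–1074.

Esary, J. D., F. Proschan, and D. W. Walkup (1967). Association of random variables, with applications. *The Annals of Mathematical Statistics 38*(5), 1466–1474.

Gissibl, N., C. Klüppelberg, and S. Lauritzen (2021). Identifiability and estimation of recursive max-linear models. *Scandinavian Journal of Statistics 48*(1), 188–211.

Gnecco, N., N. Meinshausen, J. Peters, and S. Engelke (2021). Causal discovery in heavy-tailed models. *The Annals of Statistics 49*(3), 1755–1778.

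Goyal, N., S. Vempala, and Y. Xiao (2014). Fourier PCA and robust tensor decomposition. In *Proceedings of the 46th ACM Symposium on Theory of Computing*. arXiv:1306.5825.

Leimenstoll, L. and M. Schienle (2026). Identification and inference for causal effects in extremes under general conditions. arXiv:2608.22957.

Li, M. and D. Castro-Camilo (2026). Causal discovery in multivariate extremes via tail asymmetry. arXiv:2604.21620.

Routh, V. (2026). Rate-based causal discovery for heavy-tailed models. arXiv:2610.15051.

Salehkaleybar, S., A. Ghassami, N. Kiyavash, and K. Zhang (2020). Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research 21*. arXiv:1908.03932.

Schkoda, D., E. Robeva, and M. Drton (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

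Wang, Y. S. and M. Drton (2023). Causal discovery with unobserved confounding and non-Gaussian data. *Journal of Machine Learning Research 24*. arXiv:2007.11131.

Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing 80*(5), 897–902.

Zhou, W., X. Kang, W. Zhong, and J. Wang (2027). Efficient learning of DAG structures in heavy-tailed data. *Statistica Sinica*. doi:10.5705/ss.202024.0199.
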